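\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\Sob}{\mathsf H}

\title{A Sharp Relative-Degree Threshold for Robustness of Windowed Forecasting Information in Continuous-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the mutual information used in windowed forecasting tolerates small errors in the verification matrix. The system is linear and Gaussian with smooth coefficients, sensing ends before the window begins, and the noise-free verification variables have a vector relative degree. Let $d$ be the total number of classical derivatives that these variables possess. If $d\le1$, the state covariance conditioned on the verification path, and hence the information, obeys a Lipschitz bound in a Sobolev norm of optimal order. If $d\ge2$, every matrix between zero and the nominal conditional covariance is a limit under time-varying errors that tend to zero with all their derivatives. The information can then approach any value from the nominal one up to the information about the entire state. Velocity forecasting for a planar target has $d=2$; explicit examples for it show the failure along straight-line verification paths and exhibit a critical window length.
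\end{abstract}

\section{Introduction}

Mutual information is a standard objective for deciding where and when to sense, including when the quantity to be forecast lies well beyond the sensing horizon. Choi and How \cite{ChoiHow} quantified it for continuous-time linear systems with a verification vector at one future instant. Choi \cite{Choi} replaced that vector by a whole path $V_t=M(t)X_t$ over a future window, where the verification matrix $M(t)$ may describe, for instance, a moving point of interest. The additional ingredient is the covariance of the state given this noise-free path. It is computed by differentiating $V_t$ until white noise appears, following \cite{BJ,MB}.

A future route is never known exactly, so a natural improvement of \cite{Choi} would be a bound on the effect of an error in $M$. The formula does not supply one. A small error typically lowers the number of differentiations, and so acts as a singular perturbation, a mechanism studied for zero dynamics in \cite{SHK}. The closest continuity results concern the dual linear-quadratic problem with time-invariant data. Trentelman \cite{Tr} proved continuity of the optimal cost when the weights depend continuously and monotonically on a parameter, and Stoorvogel and Saberi \cite{SS} traced the discontinuities of $H_2$ Riccati solutions to a lack of invertibility. The systems covered by the formula of \cite{Choi} are right invertible, so these results would suggest robustness. It is known that \emph{rough} time-varying coefficients can expose hidden components of a Gaussian process \cite{Hi}, but that effect does not address errors that are small with all their derivatives.

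This paper settles the question for smooth systems with a vector relative degree $(K_1,\dots,K_{n_V})$. The answer depends on $d=\sum_j(K_j-1)$. For $d\le1$ a Lipschitz bound holds, even though the error may destroy the relative degree (Proposition~\ref{prop:stable}). For $d\ge2$ the limits of the conditional covariance under vanishing $C^\infty$ errors fill the whole matrix interval below its nominal value (Proposition~\ref{prop:unstable}). The perturbed problems can be chosen so that the formula of \cite{Choi} applies to each of them. In the setting of \cite{Choi}, where all $K_j$ equal one number $K$, an error bound for the covariance therefore exists exactly when $K=1$, when $K=2$ and $n_V=1$, or when the path already determines the state. For time-invariant nominal data the criterion becomes one rank test and needs no relative degree assumption (Corollary~\ref{cor:lti}).

\section{Problem Description}

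\subsection{System Model and Windowed Information}

Consider
\[
\dot X_t=A(t)X_t+B(t)W_t,\qquad Z_t=C(t)X_t+N_t ,
\]
where $X_t\in\mathbb R^{n_X}$ and $A,B$ are smooth, meaning $C^\infty$, on $[0,T_f]$. The Gaussian initial state has covariance $P_0\succ0$. It and the Gaussian white noises $W,N$ are mutually independent, and $N$ has positive definite intensity. Without loss of generality all means are zero and $W$ has unit intensity. A \emph{plan} is a bounded measurable $C(\cdot)$ on $[0,\tau]$, and $\Z$ denotes its measurement history. The verification window is $[T_i,T_f]$, with $0<\tau\le T_i<T_f$.

For a continuous $n_V\times n_X$ matrix function $M$ on the window, put
\[
\V=\{M(t)X_t:t\in[T_i,T_f]\},\qquad P(M)=\Cov(X_{T_i}\mid\V),\qquad \I(M)=\I(\V;\Z).
\]
Let $P_X=\Cov(X_{T_i})\succ0$, $Q=\Cov(X_{T_i}\mid\Z)\succ0$ and $F=Q^{-1}-P_X^{-1}\succeq0$. With $\ldet=\log\det$, the smoother form of \cite{Choi}, written at time $T_i$, is
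\begin{equation}\label{eq:info}
\I(M)=\tfrac12\ldet(I+P_XF)-\tfrac12\ldet(I+P(M)F).
\end{equation}
No regularity of $M$ is needed here. Indeed, the sufficient statistic $Y=Q^{-1}\mathbb E[X_{T_i}\mid\Z]$ equals $FX_{T_i}$ plus a Gaussian vector of covariance $F$ that is independent of $X_{T_i}$ and of the later noise. Thus \eqref{eq:info} is the identity $\I(\V;Y)=\I(X_{T_i};Y)-\I(X_{T_i};Y\mid\V)$. The plan enters only through $F$, and the verification matrix only through $P(M)$.

A prime denotes transposition, $^+$ the pseudoinverse, and $e_j$ a coordinate vector. The Sobolev space on the window with $k$ square-integrable derivatives is $\Sob^k$, with norm $\|\cdot\|_k$. We use that $\Sob^1$ and $\Sob^2$ are algebras, and that $\|f\|_\infty^2\le\gamma\|f\|_0\|f\|_1$. The letter $\gamma$ denotes positive constants.

\subsection{Regular Verification Matrices}

For smooth $M$ with rows $m_j$, define $H_{j,0}=m_j$ and $H_{j,k+1}=\dot H_{j,k}+H_{j,k}A$.

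\begin{defn}
A smooth $M$ is \emph{regular} with orders $(K_1,\dots,K_{n_V})$, $K_j\ge1$, if throughout the window $H_{j,k}B=0$ for $k<K_j-1$, and $D=GB$ has full row rank, where $G$ has rows $H_{j,K_j-1}$. Its \emph{excess} is $d=\sum_j(K_j-1)$.
\end{defn}

This is the usual notion of vector relative degree. With equal orders it is the condition under which the smoothing equations of \cite[Proposition~2]{Choi} are defined, since the matrix inverted there is $DD'$. Along a solution of $\dot x=Ax+Bw$, the output $y=Mx$ and the vector $\zeta=Gx$ satisfy
\begin{equation}\label{eq:chain}
y_j^{(k)}=H_{j,k}x\quad(k<K_j),\qquad \dot\zeta=\hat Hx+Dw,\qquad \hat H=\dot G+GA .
\end{equation}
The problem is to find all limits of $P(M+\Delta)$ as $\Delta\to0$, with $A$, $B$ and $P_0$ fixed.

\section{Main Results}

\subsection{Conditional Covariance and Zero-Output Trajectories}

We start from the standard equivalence between smoothing and optimal control. Let $\mathbb U$ be the Hilbert space of pairs $u=(\xi,w)$ with $\|u\|^2=\xi'P_X^{-1}\xi+\|w\|_0^2$. Let $x_u$ solve $\dot x=Ax+Bw$, $x(T_i)=\xi$, so that $\|x_u\|_1\le\gamma\|u\|$. Put
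\[
\N(M)=\{u\in\mathbb U:Mx_u\equiv0\},
\]
and let $\Pi_M$ be the orthogonal projection onto this closed subspace. For $c\in\mathbb R^{n_X}$ write $\ell_c=(P_Xc,0)$, so that $\langle\ell_c,u\rangle=c'\xi$.

\begin{lem}\label{lem:var}
For continuous $M$,
\begin{equation}\label{eq:var}
c'P(M)c=\|\Pi_M\ell_c\|^2=\max\{(c'\xi)^2:u\in\N(M),\ \|u\|\le1\}.
\end{equation}
If $M_k\to M$ uniformly, every limit point $P^*$ of $P(M_k)$ satisfies $0\preceq P^*\preceq P(M)$.
\end{lem}

\begin{proof}
The map $u\mapsto\xi'P_X^{-1}X_{T_i}+\int w'W_t\,dt$ is an isometry from $\mathbb U$ onto the Gaussian space generated by $X_{T_i}$ and the noise in the window. By variation of constants, $c'X_t$ corresponds to the vector representing $u\mapsto c'x_u(t)$. Hence the closed span of $\V$ corresponds to $\N(M)^\perp$. Gaussian conditioning is orthogonal projection, which gives \eqref{eq:var}.

Next take maximizers $u_k$ in \eqref{eq:var} for $M_k$, and a subsequence along which $P(M_k)\to P^*$ and $u_k\rightharpoonup u$. The trajectories converge pointwise, so $u\in\N(M)$, $\|u\|\le1$ and $(c'\xi)^2=c'P^*c$.
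\end{proof}

\begin{lem}\label{lem:basis}
Let $M$ be regular. There are orthonormal $u_1,\dots,u_q\in\N(M)$ with smooth inputs whose span contains every $\Pi_M\ell_c$. The matrix $\Xi(t)=[x_{u_1}(t),\dots,x_{u_q}(t)]$ is smooth, has rank $q$ at all times, and satisfies $P(M)=\Xi_0\Xi_0'$, where $\Xi_0=\Xi(T_i)$.
\end{lem}

\begin{proof}
Take an orthonormal basis of $\N_*$, the orthogonal complement in $\N(M)$ of the elements with $\xi=0$. The map $u\mapsto\xi$ is injective on $\N_*$, and $\Pi_M\ell_c\in\N_*$. So \eqref{eq:var} gives $P(M)=\Xi_0\Xi_0'$.

By \eqref{eq:chain}, $u\in\N(M)$ exactly when $H_{j,k}(T_i)\xi=0$ for all $j$ and $k<K_j$, and $w=-D^+\hat Hx+(I-D^+D)\omega$ for some $\omega\in L^2$. An element of $\N_*$ has the least $\|w\|_0$ for its initial state. It therefore solves the nonsingular regulator problem
\[
\min_\omega\int\big(|D^+\hat Hx|^2+|\omega|^2\big)dt,\qquad \dot x=(A-BD^+\hat H)x+B(I-D^+D)\omega ,
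\]
whose solution is a smooth linear state feedback. The columns of $\Xi$ are independent solutions of the closed-loop equation.
\end{proof}

\subsection{Robustness Below the Threshold}

\begin{prop}\label{prop:stable}
Let $M$ be regular with $d\le1$. There is a constant $\gamma$, depending on the nominal data, such that
\[
\|P(M+\Delta)-P(M)\|\le\gamma\|\Delta\|_{d+1}\qquad\text{for all }\Delta\in\Sob^{d+1}.
\]
No rank condition is imposed on $M+\Delta$.
\end{prop}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{rem}
If $P(M)\ne0$, the order $d+1$ cannot be lowered, even for mere continuity. Number the rows so that $K_1=K=d+1$. Take nonzero smooth $\psi_1,\dots,\psi_{n_X}$ with disjoint supports in $(T_i,T_i+h)$, and add
\[
\nu^{-K}(\log\nu)\sin(\nu t)\textstyle\sum_j\psi_j(t)e_j'
\]
to $m_1$. As $\nu\to\infty$, this error tends to zero uniformly and in every Sobolev norm of real order below $K$. Let $u$ be a unit zero-output element for the perturbed matrix. Multiply the first output equation by $\psi_j\sin\nu t$ and integrate. Since $\|m_1x_u\|_K\le\gamma$, integrating by parts $K$ times gives $\int\psi_j^2\sin^2(\nu t)\,e_j'x_u\,dt=O(1/\log\nu)$. Also $|x_u(t)-\xi|\le\gamma\sqrt h$ on $(T_i,T_i+h)$. By \eqref{eq:var}, the norm of the perturbed covariance is at most $\gamma h+o(1)$, and $h$ is arbitrary.
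\end{rem}

\subsection{All Limits Above the Threshold}

\begin{prop}\label{prop:unstable}
Let $M$ be regular with $d\ge2$, and let $0\preceq P^*\preceq P(M)$. There are regular matrices $M_k$, with all orders equal to one, such that $M_k\to M$ in $C^\infty$ and $P(M_k)\to P^*$. Consequently, the limits of $P$ along sequences converging to $M$ in $C^\infty$ are exactly the matrices between $0$ and $P(M)$.
\end{prop}

The construction first makes the outputs satisfy exact linear relations. An arbitrarily weak signal added to the outputs can then be read from those relations without noise.

\begin{proof}
Take $\Xi$ from Lemma~\ref{lem:basis}; it always refers to the original $M$. Let $\mathcal K$ be the set of symmetric $q\times q$ matrices between $0$ and $I$. Then $P^*=\Xi_0R^*\Xi_0'$ for some $R^*\in\mathcal K$. Fix $k$, and fix $0<h\le1/k$ with $T_i+qh\le T_f$. Each of Steps 1--3 changes the matrix by at most $1/k$ in $C^k$. If $q=0$, Steps 3 and 4 are omitted and we take $\eta=1$.

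\emph{Step 1: lowering the orders.} For $1\le K<K_j$ and small $\sigma>0$, replace $m_j$ by $m_j+\sigma H_{j,K_j-K}$. This lowers $K_j$ to $K$ and multiplies row $j$ of $D$ by $\sigma$. The new output is $y_j+\sigma y_j^{(K_j-K)}$, so zero-output trajectories are retained. Since $d\ge2$, such changes give a regular $\bar M$ with $\N(M)\subset\N(\bar M)$ and orders, after renumbering,
\[
\text{(A) }(2,2,1,\dots,1)\qquad\text{or}\qquad\text{(B) }(3,1,\dots,1).
\]
From now on $y=\bar Mx_u$, and $D_j$ are the rows of the matrix $D$ of $\bar M$.

\emph{Step 2: exact relations.} Put $t_j=T_i+jh$ and $\phi(t)=\prod_{j=0}^q(t-t_j)^2$. For $0\le\eta\le1$ let $\mathcal D_\eta f=\frac d{dt}[(\phi+\eta)f]$, and set
\[
\tilde y_\eta=(1-\mathrm i\epsilon\mathcal D_\eta)(y_1+\mathrm iy_2)\ \text{ in case (A)},\qquad
\tilde y_\eta=(1+\epsilon^2\mathcal D_\eta^2)y_1\ \text{ in case (B)}.
\]
In case (A) replace $(y_1,y_2)$ by the real and imaginary parts of $\tilde y_\eta$. In case (B) replace $y_1$ by $\tilde y_\eta$. By \eqref{eq:chain}, the new output is $M^\eta x_u$ for a smooth real matrix $M^\eta$, and $\N(\bar M)\subset\N(M^\eta)$. Fix $\epsilon>0$ so that $\|M^\eta-\bar M\|_{C^k}\le1/k$ for all $\eta$.

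The changed rows of $M^\eta B$ are $\epsilon(\phi+\eta)D_2$ and $-\epsilon(\phi+\eta)D_1$ in case (A), and $\epsilon^2(\phi+\eta)^2D_1$ in case (B). Thus $M^\eta B$ has full row rank wherever $\phi+\eta>0$.

On $J_j=(t_{j-1},t_j)$, $1\le j\le q$, let $s_j$ be a primitive of $1/\phi$, and let $\mu_j=e^{\mathrm is_j/\epsilon}$. For every complex $f\in C^1$,
\[
\frac d{dt}(\mu_j\phi f)=\frac{\mathrm i}{\epsilon}\,\mu_j(1-\mathrm i\epsilon\mathcal D_0)f .
\]
Since $|\mu_j|=1$, the product $\mu_j\phi f$ tends to zero at both ends of $J_j$. Take $f=y_1+\mathrm iy_2$ in case (A), and $f=(1+\mathrm i\epsilon\mathcal D_0)y_1$ in case (B). This yields $\int_{J_j}\mu_j\tilde y_0\,dt=0$ for every $u\in\mathbb U$. As $\|M^\eta-M^0\|_\infty=O(\eta)$, there is $\gamma_1$, independent of $\eta$ and $u$, with
\begin{equation}\label{eq:relation}
\Big|\int_{J_j}\mu_j\tilde y_\eta\,dt\Big|\le\gamma_1\eta\|u\| .
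\end{equation}

\emph{Step 3: adding the state.} Choose real $g_j\in C_c^\infty(J_j)$ such that $g_j\operatorname{Re}\mu_j$ is nonnegative with integral one. Let $g=(g_1,\dots,g_q)'$. For $S\in\mathcal K$ define
\[
M_S(t)=M^\eta(t)+\delta\,e_1g(t)'(I-S)\,\Xi(t)^+ .
\]
The function $\phi$ is bounded away from zero on the support of $g$. By compactness we can fix $\delta>0$ such that, for all $S\in\mathcal K$ and $0<\eta\le1$, the added term has $C^k$ norm at most $1/k$ and $M_SB$ has full row rank throughout the window. Then fix $\eta>0$ with $\gamma_1\eta/\delta\le\sqrt h$.

Let $u\in\N(M_S)$ with $\|u\|\le1$, and put $f=(I-S)\Xi^+x_u$. On $J_j$ we have $\tilde y_\eta=-\delta g_jf_j$, so \eqref{eq:relation} gives
\[
\Big|\int_{J_j}(g_j\operatorname{Re}\mu_j)f_j\,dt\Big|\le\sqrt h .
\]
The integral is a weighted average of $f_j$ over $J_j$. Moreover, $\|f\|_1$ is bounded in terms of the original data alone, so $|f(t)-f(T_i)|\le\gamma\sqrt{qh}$ on $[t_0,t_q]$. Hence
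\begin{equation}\label{eq:reveal}
|(I-S)\Xi_0^+\xi|^2\le\gamma_0h ,
\end{equation}
where $\gamma_0$ depends only on the original data.

\emph{Step 4: selecting $S$.} Put $R(S)=\Xi_0^+P(M_S)(\Xi_0^+)'$. Every $M_S$ has excess zero, so $R$ is continuous on $\mathcal K$ by Proposition~\ref{prop:stable}. For a unit vector $c\in\mathbb R^q$,
\begin{equation}\label{eq:faces}
Sc=c\ \Rightarrow\ c'R(S)c\ge1,\qquad\quad Sc=0\ \Rightarrow\ c'R(S)c\le\gamma_0h .
\end{equation}
For the first implication, $u=\sum_jc_ju_j$ is a unit element of $\N(M^\eta)$ with $\Xi^+x_u\equiv c$. It therefore lies in $\N(M_S)$, and \eqref{eq:var} applies. The second follows from \eqref{eq:var} and \eqref{eq:reveal}, because $c'=c'(I-S)$.

We now use the standard fixed-point argument for variational inequalities. Let $\clip$ replace each eigenvalue of a symmetric matrix by the nearest point of $[0,1]$. By Brouwer's theorem there is $S\in\mathcal K$ with
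\[
S=\clip(S+\Lambda),\qquad \Lambda=R^*-R(S).
\]
Let $c$ belong to an orthonormal eigenbasis of $S+\Lambda$, with eigenvalue $\lambda$. Then $Sc=\clip(\lambda)c$ and $\Lambda c=(\lambda-\clip(\lambda))c$. If $\lambda>1$, then $c'\Lambda c>0$ and $Sc=c$, contradicting \eqref{eq:faces} and $R^*\preceq I$. If $\lambda<0$, then $Sc=0$, so $-\gamma_0h\le c'\Lambda c<0$. Otherwise $\Lambda c=0$. Thus $\|R(S)-R^*\|\le\gamma_0/k$.

Call the matrix so constructed $M_k$. Then $\|M_k-M\|_{C^k}\le3/k$. By Lemma~\ref{lem:var}, any limit point $\bar P$ of the bounded sequence $P(M_k)$ lies between $0$ and $\Xi_0\Xi_0'$. Its range is then contained in that of $\Xi_0$, and $\Xi_0^+\bar P(\Xi_0^+)'=R^*$ forces $\bar P=P^*$. The last assertion also follows from Lemma~\ref{lem:var}.
\end{proof}

The relation in Step 2 needs an oscillating weight, and a real oscillation requires either two first-order equations or one second-order equation. This is why the threshold is at $d=2$.

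\subsection{Consequences for Mutual Information}

\begin{cor}
Let $M$ be regular. If $d\le1$, then for every plan
\[
|\I(M+\Delta)-\I(M)|\le\gamma\,\tr(F)\,\|\Delta\|_{d+1},
\]
with $\gamma$ independent of the plan. If $d\ge2$, then for every plan the limits of $\I(M+\Delta)$ as $\Delta\to0$ in $C^\infty$ form the interval $[\,\I(M),\ \I(X_{T_i};\Z)\,]$. One sequence of errors gives the upper endpoint for all plans at once.
\end{cor}

\begin{proof}
On positive semidefinite matrices, $P\mapsto\ldet(I+F^{1/2}PF^{1/2})$ is monotone and has Lipschitz constant at most $\tr F$ in the operator norm. Combine \eqref{eq:info} with Proposition~\ref{prop:stable}, and with Proposition~\ref{prop:unstable} for $P^*=\theta P(M)$, $0\le\theta\le1$.
\end{proof}

\begin{cor}\label{cor:lti}
Let $A$, $B$ and $M$ be constant, with no regularity assumed. Then $P$ is continuous at $M$ under time-varying errors in the $C^\infty$ topology if and only if $P(M)=0$ or
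\[
\rank\begin{bmatrix}MB&0\\ MAB&MB\end{bmatrix}\ge2n_V-1 .
\]
If the rank inequality fails, $P(M_k)\to0$ for some $M_k\to M$ in $C^\infty$.
\end{cor}

\begin{proof}
The case $P(M)=0$ follows from Lemma~\ref{lem:var}. Constant invertible row operations do not affect $P$. If the inequality holds, then either $MB$ has full row rank, or after such an operation $m_1B=0$ and $m_1AB,m_2B,\dots,m_{n_V}B$ are independent. In both cases Proposition~\ref{prop:stable} applies.

If the inequality fails, row operations give either (A) $m_1B=m_2B=0$, or (B) $m_1B=0$ and $\hat mB=0$ for some $\hat m=m_1A-\sum_{j\ge2}c_jm_j$. Repeat Steps 2 and 3 above with $\bar M=M$, $q=n_X$, $S=0$, $\eta=0$ and $I$ in place of $\Xi^+$, dropping the rank requirements. In case (B), define the first row using $\hat m$ and $\hat mA$ for the derivatives of $y_1$. This is valid because the other rows are unchanged, and $\dot y_1=\hat mx$, $\ddot y_1=\hat mAx$ on trajectories that they annihilate. Estimate \eqref{eq:reveal} now reads $|\xi|^2\le\gamma_0h$, so $P(M_k)\to0$.
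\end{proof}

\section{Examples}

Consider one target in the planar Singer model used in \cite{Choi},
\[
\dot p=v,\qquad \dot v=a,\qquad \dot a=-\kappa a+\sigma w,\qquad \sigma>0,
\]
with $p,v,a,w\in\mathbb R^2\cong\mathbb C$. Let $M_0$ verify both components of the velocity.\footnote{This follows the text of the example in \cite{Choi}. The matrix printed there is a single row; read literally, it would give $d=1$.} Its orders are $(2,2)$, so $d=2$. The map $u\mapsto p$ identifies $\mathbb U$ with $\Sob^3$, with equivalent norms, and $\N(M_0)$ consists of the constant functions. Thus the position block of $P(M_0)$ is positive definite and its other blocks vanish. In the first three examples, $t$ is measured from the midpoint of the window.

\subsection{Exact Recovery of the State}

On $[-1,1]$, let $M_\epsilon$ give the output $v+\epsilon\,(p+\mathrm i(1-t^2)a)$. Then $P(M_\epsilon)=0$ for every real $\epsilon\ne0$.

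Indeed, zero output means $\mathrm i\epsilon(1-t^2)\ddot p+\dot p+\epsilon p=0$. This equation has regular singular points at $\pm1$ and $\infty$, and no other singularities. Its exponents at $\pm1$ are $0$ and $1\pm1/(2\mathrm i\epsilon)$. The second exponent is excluded because $\ddot p$ is bounded. So $p$ is holomorphic at both points, hence entire, and it is a polynomial because $\infty$ is a regular singular point. A nonzero solution of degree $n$ would require $1-\mathrm in(n-1)=0$, which is impossible. Thus $\N(M_\epsilon)=\{0\}$.

\subsection{A Critical Window Length}

In the preceding example $M_\epsilon B$ vanishes at the endpoints. The next family has no such degeneracy.

\begin{prop}
For the Singer model on $[-T,T]$ and $\epsilon>0$, let $M_\epsilon$ give the output
\[
v+\epsilon\Big[\frac{v-a}{t+\mathrm i}-\frac{p-v}{(t+\mathrm i)^2}\Big].
\]
Every $M_\epsilon$ is regular with orders $(1,1)$. As $\epsilon\downarrow0$, $P(M_\epsilon)\to P(M_0)$ if $T<1$, whereas $P(M_\epsilon)=O(\epsilon)$ if $T>1$.
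\end{prop}

The mechanism is the limit on delayed loss of stability in slow--fast systems, and the equation below is of the type introduced by Shishkova \cite{Sh}; see also \cite{Ne}.

\begin{proof}
The matrix $M_\epsilon B$ is multiplication by $-\epsilon\sigma/(t+\mathrm i)$, which is invertible. The output is the derivative of $p+\epsilon(p-\dot p)/(t+\mathrm i)$. It vanishes exactly when this expression is a constant $p_*$. With $r=p-p_*$ and $z=t+\mathrm i+\epsilon$, that condition is
\begin{equation}\label{eq:slow}
\epsilon\dot r=zr+\epsilon p_* .
\end{equation}

Let $T>1$ and $\|u\|\le1$. Then $p_*$ is bounded and $\|r\|_2=O(\epsilon)$. Integrating \eqref{eq:slow} gives
\[
\big[re^{-z^2/2\epsilon}\big]_{-T}^T=p_*\int_{-T}^Te^{-z^2/2\epsilon}\,dt .
\]
Put $\theta=e^{-(T^2-1)/2\epsilon}$, and note that $|e^{-z^2/2\epsilon}|\le e^{(1-t^2)/2\epsilon+|t|}$. The left side is $O(\theta)$. The integral over the real line equals $\sqrt{2\pi\epsilon}$, and its two tails are $O(\theta)$. Hence $p_*=O(\theta/\sqrt\epsilon)$ and $\|p\|_2=O(\epsilon)$. Finally $|a(-T)|^2\le\gamma\|a\|_0\|a\|_1=O(\epsilon)$, so $|\xi|^2=O(\epsilon)$ and \eqref{eq:var} applies.

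Let $T<1$. For small $\epsilon$, we have $\operatorname{Re}z^2\le-\gamma<0$ on a fixed bounded complex neighborhood of the window. There
\[
r=p_*z\int_0^1e^{(1-s^2)z^2/2\epsilon}\,ds
\]
solves \eqref{eq:slow} and is $O(\epsilon|p_*|)$. Cauchy's estimates give $\|r\|_3=O(\epsilon|p_*|)$. Thus each unit element of $\N(M_0)$ is within $O(\epsilon)$ of $\N(M_\epsilon)$, and the two parts of Lemma~\ref{lem:var} give the limit.
\end{proof}

\subsection{Straight-Line Verification Paths}

The moving verification paths in \cite{Choi} have matrices that are affine in $t$. Restricting errors to this class does not restore continuity.

\begin{prop}
For the Singer model on $[-1,1]$, there are regular affine matrices $M_k\to M_0$ such that the least eigenvalue of the position block of $P(M_k)$ tends to zero.
\end{prop}

\begin{proof}
In real coordinates, consider the output
\[
Lp=\epsilon E(t)\ddot p+\dot p+\delta p,\qquad E(t)=\begin{bmatrix}0&1+t\\-(1-t)&0\end{bmatrix}.
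\]
Write $Lp=0$ as a first-order system for $Y=(p_1,p_2,v_1,v_2)'$. It has simple poles at $\pm1$, with residues
\[
R_-=-\epsilon^{-1}e_4l_-,\quad l_-=(\delta,0,1,0),\qquad R_+=-\epsilon^{-1}e_3l_+,\quad l_+=(0,\delta,0,1).
\]
Both residues have square zero. By the Frobenius method \cite[Ch.~4]{CL}, there are fundamental matrices $U_\pm(t)(I+R_\pm\log(1\mp t))$, where $U_\pm$ is holomorphic for $|t\mp1|<2$, equals $I$ at $\pm1$, and is continuous in $\epsilon>0$ and $\delta$. A solution is bounded at $\pm1$ exactly when it is holomorphic there, and exactly when
\[
l_\pm U_\pm(0)^{-1}Y(0)=\lim_{t\to\pm1}l_\pm Y(t)
\]
vanishes. The solutions bounded at $-1$ are thus parametrized by $p(-1)$ and $v_2(-1)$. For these, the limit at $+1$ is a linear form $c'p(-1)+\beta v_2(-1)$, whose coefficients are real and continuous in $(\epsilon,\delta)$.

For $\delta=0$ we have $\epsilon^2(1-t)\frac d{dt}[(1+t)\dot v_2]+v_2=0$. The solution with $v_2(-1)=1$ is ${}_2F_1(1/\epsilon,-1/\epsilon;1;(1+t)/2)$, and Gauss's summation formula gives $\beta(\epsilon,0)=(\epsilon/\pi)\sin(\pi/\epsilon)$. This changes sign at each $\epsilon=1/k$. By continuity there are positive $\epsilon_k,\delta_k\to0$ with $\beta(\epsilon_k,\delta_k)=0$.

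We claim that $c\ne0$ at these parameters. Otherwise $Lp=0$ would have three independent entire solutions. To exclude this we use an index count, as in \cite{Ma}. Let $\mathcal A^j$ be the Banach space of $\mathbb C^2$-valued functions holomorphic for $|t|<2$ and $C^j$ on the closed disc. The second derivative maps $\mathcal A^2$ onto $\mathcal A^0$ with a four-dimensional kernel. Multiplication by $E$ is injective on $\mathcal A^0$ with range of codimension two. The remaining terms of $L$ are compact, so $L:\mathcal A^2\to\mathcal A^0$ is Fredholm of index two. On polynomials, $L$ is $\delta I$ plus a degree-lowering map. Its closed range therefore contains all polynomials and is all of $\mathcal A^0$. So its kernel has dimension two, proving the claim.

Hence $c'p(-1)=0$ on all zero-output trajectories, and the position block of the covariance is singular. Finally, replace $1\pm t$ in $E$ by $1+\eta_k\pm t$ with $0<\eta_k<1$. The verification matrix becomes regular, and by Lemma~\ref{lem:var} the least eigenvalue stays below $1/k$ if $\eta_k$ is small enough.
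\end{proof}

\subsection{Effect on Sensor Selection}

Suppose that a plan must use one of two identical sensors, where sensor $j$ measures $p_j$ in white noise and produces $\Z^j$. Let $P_0$ be diagonal and the same on both axes, with position variance $s^2$ and the other entries fixed. Let $\V$ be the nominal velocity path, and apply Proposition~\ref{prop:unstable} with $P^*=\Cov(X_{T_i}\mid\V,p_1(T_i))$. The axes are independent, so by \eqref{eq:info} the values of the two plans tend to $\I(X_{T_i};\Z^1)$ and $\I(\V;\Z^2)$.

The first value diverges as $s\to\infty$, because the correlation between $p_1(T_i)$ and $\int_0^\tau Z^1_t\,dt$ tends to one. Since $\V$ is independent of $p(0)$, the second is at most $\I(\V;\Z^2\mid p(0))$, which is finite and independent of $s$. The axes can be exchanged. Thus, given any positive fraction, for large $s$ each plan earns less than that fraction of the optimum under some arbitrarily small smooth error.

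\section{Conclusions}

For smooth linear Gaussian systems with a vector relative degree, the windowed conditional covariance admits an error bound in the verification matrix exactly when the verification variables have at most one derivative in total, or already determine the state. With two or more derivatives, semicontinuity is the only restriction on its limits. In that regime a robust planning criterion requires a change in the problem, such as noise in the verification variables or structural restrictions on the errors. The examples show that smoothness, or even affine time dependence, is not a sufficient restriction.

\appendix
\section{Proof of Proposition \ref{prop:stable}}\label{app}

The case $d=1$ rests on the fact that a real scalar first-order equation can be solved without loss of derivatives, even if its leading coefficient changes sign. The argument is the energy method for positive systems of Friedrichs \cite{Fr}.

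\begin{lem}\label{lem:transport}
There are $\rho_0,\gamma>0$ such that, for real $\alpha$ with $\|\alpha\|_2\le\rho_0$, there is a linear map $\mathcal S_\alpha:\Sob^2\to\Sob^2$ of norm at most $\gamma$ for which $y=\mathcal S_\alpha f$ solves $y+\alpha\dot y=f$.
\end{lem}

\begin{proof}
Extend $\alpha$ and $f$, by a fixed bounded linear map, to $\Sob^2$ functions on a circle containing the window. There use the inner product $\int(yz+\ddot y\ddot z)$. For a real trigonometric polynomial $y$, integration by parts gives
\[
\langle\alpha\dot y,y\rangle=\int\big(-\tfrac12\dot\alpha y^2+\tfrac32\dot\alpha\ddot y^2+\ddot\alpha\dot y\ddot y\big).
\]
Its modulus is at most $\gamma\|\alpha\|_2\langle y,y\rangle$. So $\langle y+\alpha\dot y,y\rangle\ge\frac12\langle y,y\rangle$ if $\rho_0$ is small. Consequently there is a trigonometric polynomial $y_n$ of degree at most $n$ such that $y_n+\alpha\dot y_n-f$ has no Fourier modes of order at most $n$, and its norm is at most twice that of $f$. A weak limit solves the equation with the same bound. The periodic solution is unique, since $\int(y+\alpha\dot y)y=\int(1-\dot\alpha/2)y^2$, and so it depends linearly on $f$. Restrict it to the window.
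\end{proof}

Put $\rho=\|\Delta\|_{d+1}$ and $\tilde M=M+\Delta$. Since $0\preceq P(\cdot)\preceq P_X$, it suffices to treat small $\rho$. If $d=1$, number the rows so that $K_1=2$. Let $b=BD^+$, with columns $b_j$.

\emph{Step 1: a right inverse.} Let $\mathbf H=G$ if $d=0$, and let $\mathbf H$ consist of $m_1$ stacked on $G$ if $d=1$. It has full row rank. For $d=1$ this holds because $GB$ has full row rank, $m_1B=0$, and $m_1(AB-\dot B)=H_{1,1}B\ne0$.

For $y\in\mathbb Y=\prod_j\Sob^{K_j}$, put $\zeta_j=y_j^{(K_j-1)}$. Let $\xi$ be $\mathbf H(T_i)^+$ applied to $\zeta(T_i)$ if $d=0$, and to $(y_1(T_i),\zeta(T_i))$ if $d=1$. Define
\[
\dot x=(A-b\hat H)x+b\dot\zeta,\quad x(T_i)=\xi,\qquad w=D^+(\dot\zeta-\hat Hx),\qquad \mathcal Ry=(\xi,w).
\]
Then $\mathcal R:\mathbb Y\to\mathbb U$ is bounded, and \eqref{eq:chain} gives $Gx=\zeta$ and $Mx=y$. The remainder $r=x-b\zeta$ satisfies $\dot r=(A-b\hat H)(r+b\zeta)-\dot b\zeta$. Therefore
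\begin{equation}\label{eq:rem}
\|r\|_2\le\gamma\|y\|_{\mathbb Y},\qquad \|x\|_\infty\le\gamma(\|y\|_\infty+\|\zeta\|_\infty).
\end{equation}

\emph{Step 2: nominal trajectories persist.} Fix a unit vector $c$. Let $u_0=\Pi_M\ell_c$, with trajectory $x_0$ and input $w_0$. By Lemma~\ref{lem:basis}, these are smooth with bounds uniform in $c$. We claim that
\begin{equation}\label{eq:persist}
\|u_0-\Pi_{\tilde M}u_0\|\le\gamma\rho .
\end{equation}
With $x$ and $r$ depending linearly on $y$ as in Step 1, we have $u_0+\mathcal Ry\in\N(\tilde M)$ exactly when
\begin{equation}\label{eq:fix}
y=-\Delta(x_0+x).
\end{equation}
For $d=0$, the right side is an affine map on $\mathbb Y$ whose constant and linear parts are $O(\rho)$. It has a fixed point of norm $O(\rho)$, which gives \eqref{eq:persist}.

For $d=1$, let $\Delta_j$ and $\tilde m_j$ denote the rows of $\Delta$ and $\tilde M$. For $j,l\ge2$, the matrix $[\tilde m_jb_l]$ is $I+O(\rho)$ in the algebra $\Sob^2$. So there are $\theta_j$ with $\|\theta_j\|_2=O(\rho)$ and $\sum_{j\ge2}\theta_j\tilde m_jb_l=\Delta_1b_l$ for $l\ge2$. Subtracting $\sum_{j\ge2}\theta_j\tilde m_j$ from $\tilde m_1$ preserves $\N(\tilde M)$ and the bound $\|\Delta\|_2=O(\rho)$. We may thus assume $\Delta_1b_l=0$ for $l\ge2$. With $\alpha=\Delta_1b_1$, the first row of \eqref{eq:fix} becomes $y_1+\alpha\dot y_1=-\Delta_1(x_0+r)$. It is enough to solve
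\[
y_1=-\mathcal S_\alpha\Delta_1(x_0+r),\qquad y_j=-\Delta_j(x_0+x)\quad(j\ge2).
\]
By Lemma~\ref{lem:transport} and \eqref{eq:rem}, the right side is again an affine map on $\mathbb Y$ with both parts $O(\rho)$. This proves \eqref{eq:persist}.

\emph{Step 3: new trajectories contribute little.} Let $g=\ell_c-u_0$, so $g\perp\N(M)$. Take $u\in\N(\tilde M)$ with $\|u\|\le1$, and put $y=Mx_u=-\Delta x_u$ and $\zeta=Gx_u$. Then $\|y\|_1\le\gamma\rho$. Since $d\le1$, each $\zeta_j$ is $y_j$ or $\dot y_j$, so $\|\zeta\|_0\le\gamma\rho$. Also $\|\zeta\|_1\le\gamma$, and hence $\|y\|_\infty+\|\zeta\|_\infty\le\gamma\sqrt\rho$.

Because $u-\mathcal Ry\in\N(M)$, we have $\langle g,u\rangle=\langle g,\mathcal Ry\rangle$. The input component of $g$ is the smooth function $-w_0$. Integrating the term $\int w_0'D^+\dot\zeta$ by parts and using \eqref{eq:rem} gives $|\langle g,u\rangle|\le\gamma\sqrt\rho$. Thus
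\begin{equation}\label{eq:new}
\|\Pi_{\tilde M}g\|^2\le\gamma\rho .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:var} and $u_0\perp g$,
\[
c'\big(P(\tilde M)-P(M)\big)c=-\|u_0-\Pi_{\tilde M}u_0\|^2+2\langle\Pi_{\tilde M}u_0-u_0,g\rangle+\|\Pi_{\tilde M}g\|^2 .
\]
By \eqref{eq:persist} and \eqref{eq:new}, this is $O(\rho)$ uniformly over unit vectors $c$. \qed

\begin{thebibliography}{99}\footnotesize
\bibitem{BJ} A.~E. Bryson and D.~E. Johansen. Linear filtering for time-varying systems using measurements containing colored noise. \emph{IEEE Trans. Automatic Control} 10 (1965).
\bibitem{Choi} H.-L. Choi. Mutual information-based planning for informative windowed forecasting of continuous-time linear systems. arXiv:1308.0102 (2013).
\bibitem{ChoiHow} H.-L. Choi and J.~P. How. Continuous trajectory planning of mobile sensors for informative forecasting. \emph{Automatica} 46 (2010).
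\bibitem{CL} E.~A. Coddington and N. Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.
\bibitem{Fr} K.~O. Friedrichs. Symmetric positive linear differential equations. \emph{Comm. Pure Appl. Math.} 11 (1958).
\bibitem{Hi} M. Hitsuda. Multiplicity of some classes of Gaussian processes. \emph{Nagoya Math. J.} 52 (1973).
\bibitem{Ma} B. Malgrange. Sur les points singuliers des \'equations diff\'erentielles. \emph{Enseign. Math.} 20 (1974).
\bibitem{MB} R.~K. Mehra and A.~E. Bryson. Linear smoothing using measurements containing correlated noise with an application to inertial navigation. \emph{IEEE Trans. Automatic Control} 13 (1968).
\bibitem{Ne} A.~I. Neishtadt. Persistence of stability loss for dynamical bifurcations, I. \emph{Differential Equations} 23 (1987).
\bibitem{SHK} S. Sastry, J. Hauser and P. Kokotovi\'c. Zero dynamics of regularly perturbed systems may be singularly perturbed. \emph{Systems \& Control Letters} 13 (1989).
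\bibitem{Sh} M.~A. Shishkova. Examination of a system of differential equations with a small parameter in the highest derivatives. \emph{Soviet Math. Dokl.} 14 (1973).
\bibitem{SS} A.~A. Stoorvogel and A. Saberi. Continuity properties of solutions to $H_2$ and $H_\infty$ Riccati equations. \emph{Systems \& Control Letters} 27 (1996).
\bibitem{Tr} H.~L. Trentelman. Families of linear-quadratic problems: continuity properties. \emph{IEEE Trans. Automatic Control} 32 (1987).
\end{thebibliography}

\end{document}
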